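\documentclass[10pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Impulse control with delay under law-invariant criteria]{Discrete time impulse control with delay: an exact existence condition for law-invariant criteria}
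\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Djehiche and Hamad\`ene proved that discrete time impulse control with delay has an optimal strategy under the risk-neutral and the exponential criterion. We determine how far this extends among criteria that depend on the law of the total payoff. Consider a real-valued criterion on a compact payoff interval that is upper semicontinuous and continuous along mixtures. It admits a non-randomized optimal strategy in every model if and only if it has no strict maximum at the centre of an infinite-dimensional symmetric compact convex set of laws. Sufficiency needs only upper semicontinuity. For a finite impulse set, it also allows random and state-dependent delays, several pending orders and partial observation. We make the condition explicit in two cases. An average of exponential certainty equivalents always admits an optimal strategy if and only if it involves finitely many risk-seeking indices. A rank-dependent criterion, with continuous non-constant utility and right-continuous weighting function, does so if and only if the weighting function is piecewise convex.
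\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In an impulse control problem, a decision maker chooses when to move a random system and by how much. When orders take time to be executed, each decision is a choice between lotteries, since the system keeps moving in the meantime. The way in which the decision maker ranks lotteries is therefore part of the problem. This paper asks for which rankings a best strategy exists.

The analytic theory of impulse control goes back to Bensoussan and Lions \cite{BL}. Bruder and Pham \cite{BP} treated diffusions with execution delay and pending orders. Stochastic delays appear in the Markovian trading models of Cartea and S\'anchez-Betancourt \cite{CS} and of Bergault, Hafsi and S\'anchez-Betancourt \cite{BHS}. For non-Markovian systems in continuous time, optimal strategies have been obtained from Snell envelopes and reflected backward equations \cite{DHH,DHHZ,Per}. Recently, Hamad\`ene and Hdhiri \cite{HH} covered impulses whose size is chosen at execution.

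Our starting point is the paper of Djehiche and Hamad\`ene \cite{DH}. They work in discrete time on an arbitrary filtration, with infinite horizon, a constant delay, a finite impulse set and bounded discounted payoffs. Writing $C$ for the total payoff, they construct strategies that maximize $\E[C]$ and $\E[e^{C}]$ (Theorems 3.10 and 4.3 there). Their method uses the time consistency of these two criteria. Among law-invariant risk measures, this property essentially singles out the exponential family, as shown by Kupper and Schachermayer \cite{KS}.

For other functions of the law of $C$, the results we know of rely on convexity, on randomization, or on atomlessness. Non-randomized strategies suffice for convex criteria, see Feinberg \cite{Fe} and the static analysis of Delage, Kuhn and Wiesemann \cite{DKW}. B\"auerle and Glauner \cite{BG} prove existence for spectral risk measures, which are of this convex type. B\"auerle, G\"oll and Ja\'skiewicz \cite{BGJ} allow general functions of the law, with finite state spaces and randomized policies. Carassus and R\'asonyi \cite{CR} solve a behavioural investment problem under additional assumptions on the randomness available to the investor. Belomestny and Kr\"atschmer \cite{BK} represent the value of optimal stopping under concave distortions by means of randomized stopping times. Finally, Feinberg and Piunovskiy \cite{FP} remove randomization from atomless Markov decision processes with finitely many expected-reward criteria, in the tradition of Dvoretzky, Wald and Wolfowitz \cite{DWW}.

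We give a condition on the criterion that is both necessary and sufficient. Call a law a \emph{peak} of the criterion if it is the centre of an infinite-dimensional symmetric compact convex set of laws, and the only maximizer on that set. We prove that an upper semicontinuous criterion without peaks always admits a non-randomized optimal strategy, whether or not the filtration has atoms (Theorem \ref{exist}). This contains both existence statements of \cite{DH}. It also covers the random and state-dependent delays proposed there for further study. Conversely, if a real-valued criterion on a compact payoff interval is continuous along mixtures and has a peak, then existence already fails in the model of \cite{DH} (Theorem \ref{main}). Among filtrations that keep receiving independent uniform noise, we identify those on which it fails.

The condition can be checked. An average of risk-sensitive criteria over the risk index always admits an optimal strategy exactly when finitely many positive indices occur (Theorem \ref{rs}). A rank-dependent criterion, with continuous non-constant utility and right-continuous weighting function, does so exactly when the weighting function is piecewise convex (Theorem \ref{rdu}). Unlike the proof in \cite{DH}, ours does not yield a recursion for the optimal strategy.

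Several ideas are borrowed. The topology on randomized strategies is that of Baxter and Chacon \cite{BC}. The extreme point argument adapts Lindenstrauss's proof of Lyapunov's convexity theorem \cite{Li}. The use of Walsh functions comes from Lyapunov's counterexample in infinite dimension, see \cite[Chapter IX]{DU}. The role of non-separable $\sigma$-algebras in static purification is known from Kingman and Robertson \cite{KR}, Keisler and Sun \cite{KeS} and Podczeck \cite{Po}, and Sagara \cite{Sa} applies it to variational problems. To our knowledge, the characterization by peaks and the two classifications are new.

Section 2 describes the model. Section 3 proves the existence theorem and its converse. Section 4 treats constrained, risk-sensitive and rank-dependent criteria.

\section{The model}

Let $(\Omega,\Fc,\P)$ be a complete probability space. All sub-$\sigma$-algebras contain the null sets, which does not affect the attainable laws. For a Polish space $E$, let $\Pc(E)$ be the set of Borel probability measures with the weak topology. For a signed measure $\sigma$ we write $\sigma(f)=\int f\,d\sigma$, and $\|\sigma\|$ for the total variation norm.

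\subsection{The basic model}
This is the model of \cite{DH}. Its data are a filtration $(\Fc_k)_{k\ge0}$, an integer $\Delta\ge1$, a rate $\theta>0$, a finite set $\U\subset\R^d$, an adapted $\R^d$-valued process $X$, and bounded Borel functions $g$ and $\Psi$. A strategy consists of stopping times $\tau_p$, $p\ge 0$, with values in $\N\cup\{\infty\}$ and $\tau_{p+1}\ge\tau_p+\Delta$, together with $\Fc_{\tau_p}$-measurable impulses $\zeta_p\in\U$. Its total payoff, discounted as in the proofs of \cite{DH}, is
\begin{equation}\label{payoff}
C=\sum_{k\ge0}e^{-\theta k}g\Big(X_k+\sum_{p:\,\tau_p+\Delta\le k}\zeta_p\Big)-\sum_{p\ge0}e^{-\theta(\tau_p+\Delta)}\Psi(\zeta_p).
\end{equation}
Throughout, $I$ is a compact interval of positive length. The model \emph{has payoffs in $I$} if $C\in I$ for every strategy. Each basic model has payoffs in some $I$.

\subsection{The general model}
Our counterexamples will be basic models. Existence will be proved for the following larger class, in which information may depend on past decisions. The data are:
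\begin{itemize}
\item[(a)] A compact metric space $A$ of actions and a continuous map $\mathsf t$ from $A$ to a finite set $T$ of \emph{types}. Put $S=A^{\N}$ and $\pi_k a=(a_0,\dots,a_k)$. For a word $h\in T^k$ of length $|h|=k\ge0$, let
\[
[h]=\{a\in S:\ \mathsf t(a_j)=h_j\text{ for all }j<k\}.
\]
\item[(b)] Sub-$\sigma$-algebras $\Fc_h$ such that $\Fc_h\subset\Fc_{h'}$ whenever $h'$ extends $h$. Here $\Fc_h$ is the information at time $|h|$ after actions of types $h$.
\item[(c)] A Polish space $E$, a payoff $C:\Omega\times S\to E$ and a constraint function $c:\Omega\times S\to[0,1]$. Both maps are $\Fc$-measurable in $\omega$ and continuous in $a$.
\end{itemize}
A \emph{strategy} is a family of $\Fc_h$-measurable $A$-valued random variables $\alpha^h$. It generates the actions
\[
\alpha_k=\alpha^{h}\quad\text{with}\quad h=(\mathsf t(\alpha_0),\dots,\mathsf t(\alpha_{k-1})),
\]
and we identify it with $\alpha=(\alpha_k)_{k\ge0}$. Strategies are thus non-randomized. We call $\alpha$ \emph{admissible} if $c(\omega,\alpha(\omega))=0$ a.s. The set $\Ac$ of admissible strategies is assumed to be non-empty. We write $C(\alpha)$ for $\omega\mapsto C(\omega,\alpha(\omega))$.

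\begin{remark}\label{scope}
To recover the basic model, take $A=\U\sqcup\{\partial\}$, where $\partial$ means waiting, a single type, and $\Fc_h=\Fc_{|h|}$. Let $c=\sum_k2^{-k-1}c_k$, where $c_k$ indicates that $a_0,\dots,a_k$ contain two orders less than $\Delta$ apart. The series \eqref{payoff} makes sense for every $a\in S$. When indexed by time, it converges uniformly and each term depends on finitely many actions. Hence it is continuous in $a$. If the model has payoffs in $I$, we compose $C$ with the projection onto $I$ and take $E=I$.

The same argument applies if an order placed at time $j$ is executed after an arbitrary measurable delay $D_j(\omega,a_0,\dots,a_j)\in\N\cup\{\infty\}$. The number of pending orders may be free, or limited through $c$. With $T=A$, we may let $\Fc_h$ be generated by the observations made along $h$. This covers partial observation, and delays that are learnt only by placing an order. With a constant delay and continuous $g$ and $\Psi$, the set $\U$ may also be any compact set.
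\end{remark}

\section{The impulse control problem with a law-invariant criterion}

A \emph{criterion} is a function $\Phi:\Pc(E)\to[-\infty,\infty)$. A strategy is \emph{optimal} if it maximizes
\[
J(\alpha)=\Phi\big(\operatorname{Law}C(\alpha)\big)
\]
over $\Ac$. The criteria of \cite{DH} are $\Phi(\nu)=\int x\,\nu(dx)$ and $\Phi(\nu)=\int e^x\nu(dx)$ on $\Pc(I)$. Existence will depend on one property of the criterion and one of the information.

\begin{definition}
A law $\mu$ is a \emph{peak} of $\Phi$ if there is a compact convex set $K\subset\Pc(E)$ such that $2\mu-K=K$, the linear span of $K-\mu$ is infinite-dimensional, and
\[
\Phi(\nu)<\Phi(\mu)\qquad\text{for all }\nu\in K\setminus\{\mu\}.
\]
A \emph{Lebesgue piece} of a $\sigma$-algebra $\Gc\subset\Fc$ is a set $B\in\Gc$ of positive probability that contains no atom of $\Gc$ and for which $L^2(B,\Gc)$ is separable.
\end{definition}

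Here $L^p(B,\Gc)$ consists of the elements of $L^p(\Omega,\Gc,\P)$ that vanish outside $B$. Quasi-convex criteria, and in particular linear ones, have no peaks. Section 4 gives many other examples.

\subsection{Relaxed strategies}
Let $\Cc_h$ be the set of continuous functions on $S$ that depend only on $\pi_{|h|}a$ and vanish outside $[h]$. A \emph{relaxed strategy} is a probability kernel $\kappa$ from $(\Omega,\Fc)$ to $S$, defined up to null sets, such that
\begin{equation}\label{relaxed}
\E[\kappa(c)]=0,\qquad \kappa(f)\text{ is $\Fc_h$-measurable for all $h$ and all $f\in\Cc_h$}.
\end{equation}
Let $\Rc$ be the set of relaxed strategies. The law of the payoff under $\kappa$ is the measure $\Lambda\kappa\in\Pc(E)$ given by $(\Lambda\kappa)(\psi)=\E[\kappa(\psi\circ C)]$.

Maximizing over $\Rc$ would overestimate the value, since a controller cannot imitate a coin toss on an atom. We therefore forbid randomization on atoms. Let $\kappa_h$ be the image under $\pi_{|h|}$ of the restriction of $\kappa$ to $[h]$. By \eqref{relaxed}, this random measure is $\Fc_h$-measurable, so it is a.s.\ constant on each atom of $\Fc_h$. Call a measure \emph{degenerate} if it is zero or a Dirac probability measure, and put
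\[
\Rc_0=\{\kappa\in\Rc:\ \kappa_h\text{ is degenerate on every atom of }\Fc_h,\text{ for every }h\}.
\]
This set need not be convex.

Fix a dense sequence $(e_n)_{n\ge1}$ in the unit ball of the space $\Cc(S)$ of continuous functions on $S$. We identify a kernel $\kappa$ with the point $(2^{-n}\kappa(e_n))_{n\ge 1}$ of the Hilbert space $L^2(\P;\ell^2)$, equipped with its weak topology.

\begin{proposition}\label{compact}
The following hold.
\begin{itemize}
\item[(a)] The sets $\Rc$ and $\Rc_0$ are compact, $\Rc$ is convex, and $\Lambda$ is affine and continuous.
\item[(b)] If $\alpha\in\Ac$, then $\delta_\alpha\in\Rc_0$. If $\kappa\in\Rc$ is a.s.\ a Dirac measure, then $\kappa=\delta_\alpha$ for some $\alpha\in\Ac$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The set of all kernels is bounded and convex. A norm-convergent sequence of kernels has a subsequence along which every $\kappa(e_n)$ converges a.s. As $\Pc(S)$ is compact, this subsequence converges a.s.\ to a kernel. So the set of all kernels is norm closed, hence weakly compact.

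Let $F:\Omega\times S\to[-1,1]$ be measurable in $\omega$ and continuous in $a$. Since $\Cc(S)$ is separable, $F$ is a limit in $L^1(\P;\Cc(S))$ of finite sums $\sum_i1_{D_i}e_{n_i}$. Thus $\kappa\mapsto\E[\kappa(F)]$ is a uniform limit of continuous affine functions, and is continuous and affine. This proves the claim on $\Lambda$. The measurability condition in \eqref{relaxed} says that
\[
\E\big[(Z-\E[Z|\Fc_h])\kappa(f)\big]=0\qquad\text{for all bounded }Z.
\]
So $\Rc$ is closed and convex. The value of $\kappa_h$ on an atom $D$ is $\E[1_D\kappa_h]/\P(D)$, which is continuous in $\kappa$. Degenerate measures form a closed set. Hence $\Rc_0$ is closed.

(b) Let $h|j$ be the prefix of $h$ of length $j$, and let $k=|h|$. For $\alpha\in\Ac$,
\[
\{\alpha\in[h]\}=\bigcap_{j<k}\{\mathsf t(\alpha^{h|j})=h_j\}\in\Fc_h,
\]
and on this event $\pi_k\alpha=(\alpha^{h|0},\dots,\alpha^{h|k})$. So $\delta_\alpha$ satisfies \eqref{relaxed}, and $(\delta_\alpha)_h$ is degenerate everywhere.

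Conversely, let $\kappa=\delta_\alpha\in\Rc$ for a map $\alpha:\Omega\to S$. By \eqref{relaxed}, $1_{\{\alpha\in[h]\}}f(\alpha_{|h|})$ is $\Fc_h$-measurable for every continuous $f$ on $A$. Let $\alpha^h$ equal $\alpha_{|h|}$ on $\{\alpha\in[h]\}$ and a fixed action elsewhere. This is an admissible strategy that generates $\alpha$.
\end{proof}

\subsection{Existence of an optimal strategy}

\begin{theorem}\label{exist}
In the general model, let $\Phi$ be upper semicontinuous. Assume that $\Phi$ has no peak, or that no $\Fc_h$ has a Lebesgue piece. Then there is $\alpha^*\in\Ac$ such that
\[
J(\alpha^*)=\sup_{\alpha\in\Ac}J(\alpha)=\max_{\kappa\in\Rc_0}\Phi(\Lambda\kappa).
\]
\end{theorem}

\begin{proof}
We select a particular maximizer $\kappa$ in $\Rc_0$. We then show that if $\kappa$ is not a.s.\ a Dirac measure, there is both a peak and a Lebesgue piece. By Proposition \ref{compact}(b), this proves the theorem.

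\smallskip\noindent\emph{Step 1: selection.}
The set $M$ of maximizers of $\Phi$ on the compact set $\Lambda(\Rc_0)$ is non-empty and compact. Choose continuous functions $\psi_n:E\to[-1,1]$, $n\ge 1$, that separate the elements of $\Pc(E)$. The map $\iota(\nu)=(2^{-n}\nu(\psi_n))_{n}$ is injective and norm continuous into $\ell^2$. Let $\mu$ maximize $\|\iota(\cdot)\|$ on $M$, and put $\psi_*=\sum_n4^{-n}\mu(\psi_n)\psi_n$. For $\nu\in M$,
\[
0\ge\|\iota(\nu)\|^2-\|\iota(\mu)\|^2=2(\nu-\mu)(\psi_*)+\|\iota(\nu)-\iota(\mu)\|^2.
\]
Therefore
\begin{equation}\label{exposed}
\nu\in M\ \text{ and }\ \nu(\psi_*)=\mu(\psi_*)\quad\Longrightarrow\quad\nu=\mu.
\end{equation}
The set $N=\{\kappa\in\Rc_0:\Lambda\kappa=\mu\}$ is non-empty and compact, and its closed convex hull is a compact subset of $\Rc$. This hull has an extreme point $\kappa$ by the Krein--Milman theorem. By Milman's theorem, $\kappa\in N$ (see \cite[Theorems 3.23 and 3.25]{Ru}). Suppose from now on that $\kappa$ is not a.s.\ a Dirac measure.

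\smallskip\noindent\emph{Step 2: the first randomized decision.}
Let $k$ be the least integer such that the image of $\kappa$ under $\pi_k$ is not a.s.\ a Dirac measure. Then $\kappa([h])\in\{0,1\}$ a.s.\ for every $h\in T^k$. For one such $h$, the measure $\kappa_h$ is non-degenerate with positive probability. Countably many continuous functions separate the points of $A^{k+1}$. So there is $f\in\Cc_h$ with $0\le f\le1$ such that
\[
v=\kappa(f^2)-\kappa(f)^2
\]
is not a.s.\ zero. Put $B=\{v>0\}\in\Fc_h$. On $B$ we have $\kappa([h])=1$, and $\kappa_h$ is non-degenerate. Since $\kappa\in\Rc_0$, the set $B$ contains no atom of $\Fc_h$. In particular, $L^\infty(B,\Fc_h)$ is infinite-dimensional.

\smallskip\noindent\emph{Step 3: perturbations.}
For $\varphi\in L^\infty(B,\Fc_h)$ with $|\varphi|\le1$, set
\[
\kappa^\varphi(da)=\big(1+\varphi\,(f(a)-\kappa(f))\big)\,\kappa(da).
\]
We claim that $\kappa^\varphi\in\Rc_0$. It is a probability kernel, absolutely continuous with respect to $\kappa$. Hence $\E[\kappa^\varphi(c)]=0$, and for every word $h'$,
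\begin{equation}\label{same}
\kappa^\varphi_{h'}=\kappa_{h'}\quad\text{wherever $\kappa_{h'}$ is degenerate.}
\end{equation}
If $|h'|<k$, then $\kappa_{h'}$ is a.s.\ degenerate. If $|h'|\ge k$ and $h'$ does not extend $h$, then $\kappa_{h'}=0$ on $B$, while $\kappa^\varphi=\kappa$ outside $B$. In both cases $\kappa^\varphi_{h'}=\kappa_{h'}$ a.s. If $h'$ extends or equals $h$ and $f'\in\Cc_{h'}$, then $ff'\in\Cc_{h'}$, so
\[
\kappa^\varphi(f')=\kappa(f')+\varphi\,\big(\kappa(ff')-\kappa(f)\kappa(f')\big)
\]
is $\Fc_{h'}$-measurable. Thus $\kappa^\varphi\in\Rc$, and \eqref{same} gives $\kappa^\varphi\in\Rc_0$.

We have $\Lambda\kappa^\varphi=\mu+L\varphi$, where $L$ is the linear map from $L^\infty(B,\Fc_h)$ to signed measures given by
\begin{equation}\label{L}
(L\varphi)(\psi)=\E[\varphi Z_\psi],\qquad Z_\psi=\E\big[\kappa\big((f-\kappa(f))\,\psi\circ C\big)\,\big|\,\Fc_h\big].
\end{equation}
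This map is injective. Indeed, let $L\varphi=0$ and $|\varphi|\le1$. Then $\kappa^{\varphi}$ and $\kappa^{-\varphi}$ lie in $N$ and have midpoint $\kappa$. Extremality gives $\kappa^\varphi=\kappa$. Since $\kappa^\varphi(f)-\kappa(f)=\varphi v$, we get $\varphi=0$.

\smallskip\noindent\emph{Step 4: $\mu$ is a peak.}
Let
\[
K=\{\mu+L\varphi:\ \varphi\in L^\infty(B,\Fc_h),\ |\varphi|\le1,\ (L\varphi)(\psi_*)=0\}\subset\Lambda(\Rc_0).
\]
This set is convex and symmetric about $\mu$. It is compact by \eqref{L} and the weak compactness of $\{|\varphi|\le1\}$ in $L^2(B,\Fc_h)$. The span of $K-\mu$ is infinite-dimensional, because $L$ is injective and only one linear condition is imposed. By \eqref{exposed}, $K\cap M=\{\mu\}$. So $\mu$ is a peak.

\smallskip\noindent\emph{Step 5: $B$ is a Lebesgue piece.}
Let $\Gc\subset\Fc_h$ be generated by $B$ and the variables $Z_{\psi_n}$, $n\ge 1$. Take $D\in\Fc_h$ with $D\subset B$, and put $\varphi=1_D-\P(D|\Gc)$. Then $|\varphi|\le1$, $\varphi$ vanishes outside $B$, and $(L\varphi)(\psi_n)=0$ for all $n$. Hence $L\varphi=0$, and so $\varphi=0$. It follows that $L^2(B,\Fc_h)=L^2(B,\Gc)$, which is separable.
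\end{proof}

When the initial information is atomless, the value can be expressed through the values of expected utility problems,
\[
Y(\psi)=\sup_{\alpha\in\Ac}\E[\psi(C(\alpha))].
\]

\begin{corollary}
Under the assumptions of Theorem \ref{exist}, suppose that $\Fc_\emptyset$ is atomless. Then $\alpha^*$ is also optimal among all relaxed strategies, and
\[
J(\alpha^*)=\max\{\Phi(\nu):\ \nu\in\Pc(E),\ \nu(\psi)\le Y(\psi)\text{ for all bounded continuous }\psi\}.
\]
\end{corollary}

\begin{proof}
Each $\Fc_h$ contains $\Fc_\emptyset$ and is therefore atomless. So $\Rc_0=\Rc$. Theorem \ref{exist}, applied to linear criteria, shows that $Y$ is the support function of the compact convex set $\Lambda(\Rc)$. By the Hahn--Banach theorem, the inequalities above describe exactly $\Lambda(\Rc)$.
\end{proof}

\subsection{The converse}
From now on $E=I$. A real-valued criterion is \emph{continuous along mixtures} if $s\mapsto\Phi((1-s)\nu+s\nu')$ is continuous on $[0,1]$ for all $\nu,\nu'$. Our counterexamples are built from the following objects.

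\begin{definition}
A \emph{cube} for $\Phi:\Pc(I)\to\R$ consists of a law $\mu$ and signed measures $\sigma_n$, $n\ge1$, with $\sum_n\|\sigma_n\|<\infty$, such that:
\begin{itemize}
\item[(i)] $\mu_t:=\mu+\sum_nt_n\sigma_n$ belongs to $\Pc(I)$ for every sequence $t=(t_n)$ in $[-1,1]$;
\item[(ii)] $\Phi(\mu_t)<\Phi(\mu)$ for every such $t\ne0$;
\item[(iii)] $s\mapsto\Phi(\mu+s\sigma_n)$ is continuous at $0$ for every $n$.
\end{itemize}
\end{definition}

\begin{proposition}\label{cube}
If $\Phi:\Pc(I)\to\R$ is continuous along mixtures and has a peak, then it has a cube.
\end{proposition}

\begin{proof}
Let $\mu$ and $K$ be as in the definition of a peak. The convex symmetric set $K-\mu$ absorbs every element of its span, which is infinite-dimensional. We can therefore choose inductively $\sigma_n\in2^{-n}(K-\mu)$ and continuous functions $f_n$ such that $\sigma_n(f_j)=0$ for $j<n$ and $\sigma_n(f_n)\ne0$. Then $\|\sigma_n\|\le2^{1-n}$, and $\mu_t\in K$ because $K$ is closed, convex and symmetric. If $t_j$ is the first non-zero entry of $t$, then $(\mu_t-\mu)(f_j)=t_j\sigma_j(f_j)\ne0$. This gives (ii). Property (iii) is continuity along mixtures.
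\end{proof}

\begin{proposition}\label{fail}
Let $\Phi:\Pc(I)\to\R$ have a cube, and fix $\Delta\ge1$ and $\theta>0$. Suppose that, for some $k$, the $\sigma$-algebra $\Fc_k$ has a Lebesgue piece $B$, and that
\begin{equation}\label{noise}
\text{some $\Fc_{k+\Delta}$-measurable $V$ is uniform on $[0,1]$ and independent of $\Fc_k$.}
\end{equation}
Then this filtration carries a basic model with payoffs in $I$ and no optimal strategy. One can take $d=3$, a single impulse size, $\Psi=0$ and $g$ Lipschitz.
\end{proposition}

\begin{proof}
A separable atomless probability algebra is isomorphic to that of Lebesgue measure on $[0,1]$, see \cite[\S41]{Ha}. Transporting the Walsh system, we obtain a complete orthogonal system $(W_n)_{n\ge1}$ in $L^2(B,\Fc_k)$ with $|W_n|=1_B$. Multiplying each $\sigma_n$ by a number in $(0,1]$ preserves the cube. So by (iii) we may assume that
\begin{equation}\label{near}
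\Phi(\mu+\P(B)\sigma_n)>\Phi(\mu)-1/n.
\end{equation}
By (i), $\nu_\pm=\mu\pm\sum_nW_n\sigma_n$ are $\Fc_k$-measurable random elements of $\Pc(I)$. Put
\[
\xi_\pm=\min\{x\in I:\ \nu_\pm((-\infty,x])\ge V\}.
\]
These variables are $\Fc_{k+\Delta}$-measurable, with conditional laws $\nu_\pm$ given $\Fc_k$.

Let $\U=\{(1,0,0)\}$, $X_{k+\Delta}=(0,\xi_+,\xi_-)$, and $X_j=0$ for $j\ne k+\Delta$. Let $\chi$ be the projection of $\R$ onto $[0,1]$, and $\chi'$ the projection onto a compact interval containing $I\cup\{0\}$. Put
\[
g(x_1,x_2,x_3)=e^{\theta(k+\Delta)}\big((1-\chi(x_1))\chi'(x_2)+\chi(x_1)\chi'(x_3)\big).
\]
Only time $k+\Delta$ contributes to \eqref{payoff}. The payoff is $\xi_+$ on $\{\tau_0>k\}$ and $\xi_-$ on $\{\tau_0\le k\}$. The sign $\eta=1_{\{\tau_0>k\}}-1_{\{\tau_0\le k\}}$ is $\Fc_k$-measurable, so
\[
\operatorname{Law}C=\mu_t,\qquad t_n=\E[\eta W_n].
\]
Since $\eta1_B\ne0$ and $(W_n)$ is complete, $t\ne0$. By (ii), every strategy has value strictly below $\Phi(\mu)$.

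Now consider the strategy that orders at time $k$ on $\{W_n=-1\}$ and places no other order. It has $\eta=W_n$ on $B$, so its payoff has law $\mu+\P(B)\sigma_n$. By \eqref{near}, the supremum of $J$ equals $\Phi(\mu)$, and it is not attained.
\end{proof}

The assumptions on the filtration hold with $k=0$ on the unit square with Lebesgue measure, if $\Fc_0$ is generated by the first coordinate and $\Fc_j=\Fc$ for $j\ge1$. So a cube yields a counterexample for every $\Delta$ and $\theta$. We arrive at our main result.

\begin{theorem}\label{main}
Let $\Phi:\Pc(I)\to\R$ be upper semicontinuous and continuous along mixtures. Fix $\Delta\ge1$ and $\theta>0$. The following are equivalent.
\begin{itemize}
\item[(a)] Every general model with $E=I$ has an optimal strategy.
\item[(b)] Every basic model with delay $\Delta$, rate $\theta$ and payoffs in $I$ has an optimal strategy.
\item[(c)] $\Phi$ has no peak.
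\end{itemize}
Moreover, fix a filtration that satisfies \eqref{noise} for every $k$. Then {\rm(b)} holds for the models on this filtration if and only if $\Phi$ has no peak or no $\Fc_k$ has a Lebesgue piece.
\end{theorem}

\begin{proof}
Remark \ref{scope} gives (a)$\Rightarrow$(b), and Theorem \ref{exist} gives (c)$\Rightarrow$(a). Propositions \ref{cube} and \ref{fail}, applied on the unit square, give (b)$\Rightarrow$(c). For the last assertion, apply Theorem \ref{exist} and the same two propositions to the given filtration.
\end{proof}

\subsection{Nearly optimal strategies with finitely many impulses}
For continuous criteria, a peak prevents only exact optimality. The truncation argument of \cite{DH} still applies.

\begin{proposition}
Let $\Phi:\Pc(I)\to\R$ be continuous and let $\eps>0$. Every basic model with payoffs in $I$ has an $\eps$-optimal strategy with at most $n$ impulses, where $n$ depends only on $\eps$, $\Phi$, $\theta$, $\Delta$, $\|g\|_\infty$ and $\|\Psi\|_\infty$.
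\end{proposition}

\begin{proof}
Since $\tau_p\ge p\Delta$, deleting the impulses of index $p\ge n$ changes \eqref{payoff} by at most
\[
e^{-\theta(n+1)\Delta}\,\frac{2\|g\|_\infty+\|\Psi\|_\infty}{1-e^{-\theta}}.
\]
On the compact space $\Pc(I)$, the function $\Phi$ is uniformly continuous for the Wasserstein distance. For $n$ large, the deletion therefore changes $J$ by at most $\eps/2$. Apply it to an $\eps/2$-optimal strategy.
\end{proof}

\section{Risk-sensitive and rank-dependent impulse control problems}

\subsection{Combined criteria and constraints}
Call $\Phi:\Pc(I)\to\R$ \emph{convex up to finitely many constraints} if each $\mu\in\Pc(I)$ admits a finite set $\Hc$ of bounded Borel functions such that $\Phi$ is convex on every finite-dimensional, relatively open, convex subset of
\[
\{\nu\in\Pc(I):\ \nu(f)=\mu(f)\text{ for all }f\in\Hc\}.
\]
Here a set is relatively open if it is open in its affine hull.

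\begin{proposition}\label{combine}
Let $\Phi_1,\dots,\Phi_m$ be upper semicontinuous and convex up to finitely many constraints. Let $f_1,\dots,f_l$ be continuous on $I$. Let $F:\R^{l+m}\to[-\infty,\infty)$ be upper semicontinuous, and non-decreasing in its last $m$ variables. Then
\[
\Phi(\nu)=F\big(\nu(f_1),\dots,\nu(f_l),\Phi_1(\nu),\dots,\Phi_m(\nu)\big)
\]
is upper semicontinuous and has no peak. Hence every general model with $E=I$ has an optimal strategy for $\Phi$.
\end{proposition}

\begin{proof}
Let $\nu_j\to\nu$ and $\eta>0$. For large $j$ we have $\Phi_i(\nu_j)\le\Phi_i(\nu)+\eta$ for all $i$. So
\[
\limsup_j\Phi(\nu_j)\le F\big(\nu(f_1),\dots,\nu(f_l),\Phi_1(\nu)+\eta,\dots,\Phi_m(\nu)+\eta\big).
\]
Letting $\eta\downarrow0$ gives upper semicontinuity.

Let $K\subset\Pc(I)$ be convex, symmetric about $\mu$ and infinite-dimensional. Let $\Hc_i$ be the finite set attached to $\Phi_i$ at $\mu$. The span of $K-\mu$ contains a subspace of dimension $m+1$ whose elements annihilate $f_1,\dots,f_l$ and every $\Hc_i$. In this subspace, $K-\mu$ contains an open convex neighbourhood $O$ of $0$. Each function $\sigma\mapsto\Phi_i(\mu+\sigma)$ is finite and convex on $O$, so it has a subgradient at $0$. Some non-zero $\sigma\in O$ is annihilated by all $m$ subgradients. Then $\Phi_i(\mu+\sigma)\ge\Phi_i(\mu)$ for all $i$, and so $\Phi(\mu+\sigma)\ge\Phi(\mu)$. Thus $\mu$ is not a peak, and Theorem \ref{exist} applies.
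\end{proof}

This covers every upper semicontinuous function of finitely many moments, such as the mean plus any real multiple of the variance. Since $F$ may take the value $-\infty$, it also covers constraints $\nu(f_i)=r_i$ and $\Phi_i(\nu)\ge r_i'$. If some strategy meets them, then there is a best strategy among those that do.

\subsection{An uncertain risk index}
For $\rho\ne0$ let
\[
\Gamma_\rho(\nu)=\frac1\rho\log\int e^{\rho x}\nu(dx),
\]
and let $\Gamma_0$ be the mean. Positive indices are risk-seeking and negative ones are risk-averse. For a probability measure $\gamma$ on $\R$, put
\[
\Phi_\gamma(\nu)=\int\Gamma_\rho(\nu)\,\gamma(d\rho).
\]
Apart from the indices $\pm\infty$, these are the monotone additive statistics of Mu, Pomatto, Strack and Tamuz \cite{MPST}. The two problems of \cite{DH} correspond to $\gamma=\delta_0$ and $\gamma=\delta_1$. Since $\Gamma_\rho$ is continuous with values in $I$, the criterion $\Phi_\gamma$ is continuous on $\Pc(I)$.

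\begin{theorem}\label{rs}
If the restriction of $\gamma$ to $(0,\infty)$ is carried by a finite set, then $\Phi_\gamma$ is convex up to finitely many constraints, and every general model with $E=I$ has an optimal strategy. Otherwise, for every $\Delta$ and $\theta$, some basic model with payoffs in $I$ has no optimal strategy.
\end{theorem}

\begin{proof}
For $\rho\le0$, the function $\Gamma_\rho$ is convex. In the first case, let $\Hc$ consist of the functions $e^{\rho x}$ with $\rho>0$ and $\gamma(\{\rho\})>0$. The corresponding $\Gamma_\rho$ are constant under these constraints, so Proposition \ref{combine} applies. In the second case, by Proposition \ref{fail}, it suffices to construct a cube.

\smallskip\noindent\emph{Step 1: a second order expansion.}
Write $I=[a,b]$. Let $\mu$ be the average of $\delta_a$, $\delta_b$ and the uniform law on $I$. Let $\Dc$ be the space of signed measures of total mass zero with bounded density with respect to $\mu$. Put
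\[
M(\rho)=\int e^{\rho x}\mu(dx),\qquad k_\rho(x)=\frac1{M(\rho)}\int_a^xe^{\rho y}dy,\qquad z_\sigma(\rho)=\sigma(k_\rho).
\]
Since $M(\rho)\ge\frac13\max_{x\in I}e^{\rho x}$,
\begin{equation}\label{kbound}
0\le k_\rho\le3\min(b-a,1/|\rho|).
\end{equation}
Let $\sigma\in\Dc$ with $|\sigma|\le\mu/6$. Then $|\rho z_\sigma(\rho)|\le3\|\sigma\|\le1/2$, and
\[
\Gamma_\rho(\mu+\sigma)-\Gamma_\rho(\mu)=\rho^{-1}\log(1+\rho z_\sigma(\rho)),
\]
where the right side is read as $z_\sigma(0)$ for $\rho=0$. We have $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$. Together with \eqref{kbound}, this gives
\begin{equation}\label{taylor}
\Phi_\gamma(\mu+\sigma)\le\Phi_\gamma(\mu)+\ell(\sigma)-\tfrac12Q(\sigma,\sigma)+27(b-a)\|\sigma\|^3,
\end{equation}
where
\[
\ell(\sigma)=\int z_\sigma\,d\gamma,\qquad Q(\sigma,\sigma')=\int\rho\,z_\sigma(\rho)z_{\sigma'}(\rho)\,\gamma(d\rho).
\]
Both $\ell$ and $Q$ are continuous in total variation, by \eqref{kbound}.

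\smallskip\noindent\emph{Step 2: $Q$ is positive definite on subspaces of $\Dc$ of every finite dimension.}
Let $H=L^2(|\rho|\gamma(d\rho))$. The bound in \eqref{kbound} belongs to $H$, hence so does every $z_\sigma$. We first show that $\{z_\sigma:\sigma\in\Dc\}$ is dense in $H$. Let $\psi\in H$ be orthogonal to it. The function
\[
G(x)=\int\psi(\rho)k_\rho(x)|\rho|\,\gamma(d\rho)
\]
is continuous, and $\sigma(G)=0$ for all $\sigma\in\Dc$ by Fubini's theorem. Taking $\sigma=(G-\mu(G))\mu$ shows that $G$ is constant on $I$. For $\eta>0$ and $a+\eta\le x\le b-\eta$, we have $e^{\rho x}/M(\rho)\le3e^{-\eta|\rho|}$, and this bound lies in $H$. We may therefore differentiate $G$, and obtain
\[
\int e^{\rho x}\,\frac{\psi(\rho)|\rho|}{M(\rho)}\,\gamma(d\rho)=0,\qquad a<x<b.
\]
The integral is analytic in the strip $a<\operatorname{Re}x<b$, so it vanishes there. Uniqueness of Fourier transforms, used on a vertical line, gives $\psi=0$ in $H$.

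The form $\int\rho\,\psi\psi'\,d\gamma$ is continuous on $H$. It is positive definite on the subspace of functions vanishing on $(-\infty,0]$. By the assumption on $\gamma$, this subspace is infinite-dimensional. Take any finite orthonormal family in it and approximate its members by functions $z_\sigma$. The Gram matrix of the form remains positive definite, which proves the claim.

\smallskip\noindent\emph{Step 3: the cube.}
By Step 2 we can choose inductively $\sigma_n\in\Dc$ such that
\[
\ell(\sigma_n)=0,\qquad Q(\sigma_j,\sigma_n)=0\ \text{ for }j<n,\qquad Q(\sigma_n,\sigma_n)>0.
\]
After multiplying $\sigma_n$ by a small positive number, we also have
\[
|\sigma_n|\le2^{-n}\mu/6,\qquad 27(b-a)4^n\|\sigma_n\|^3\le\tfrac14Q(\sigma_n,\sigma_n).
\]
Let $|t_n|\le1$. Jensen's inequality with weights $2^{-n}$ gives
\[
\Big\|\sum_nt_n\sigma_n\Big\|^3\le\sum_n4^n|t_n|^3\|\sigma_n\|^3.
\]
Hence \eqref{taylor} yields
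\[
\Phi_\gamma(\mu_t)\le\Phi_\gamma(\mu)-\tfrac14\sum_nt_n^2\,Q(\sigma_n,\sigma_n).
\]
So $\mu$ and $(\sigma_n)$ form a cube.
\end{proof}

For example, averaging the index uniformly over $[-1,0]$ always gives an optimal strategy. Averaging it uniformly over $[0,1]$ does not.

\subsection{Rank-dependent utility}
Let $u:I\to\R$ be continuous and non-constant. Let $w:[0,1]\to[0,1]$ be non-decreasing and right-continuous, with $w(0)=0$ and $w(1)=1$. The rank-dependent criterion of Quiggin \cite{Qu} and Yaari \cite{Ya} is
\[
\Phi_{u,w}(\nu)=\min u+\int_{\min u}^{\max u}w\big(\nu(u\ge x)\big)\,dx.
\]
The map $\nu\mapsto\nu(u\ge x)$ is upper semicontinuous, and $w$ is non-decreasing and upper semicontinuous. By Fatou's lemma, $\Phi_{u,w}$ is upper semicontinuous. We call $w$ \emph{piecewise convex} if there are finitely many points $0=p_0<\dots<p_r=1$ such that $w$ is convex on each open interval $(p_{j-1},p_j)$.

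\begin{theorem}\label{rdu}
Let $u$ and $w$ be as above. If $w$ is piecewise convex, then $\Phi_{u,w}$ is convex up to finitely many constraints, and every general model with $E=I$ has an optimal strategy. Otherwise, for every $\Delta$ and $\theta$, some basic model with payoffs in $I$ has no optimal strategy.
\end{theorem}

\begin{proof}
Let $w$ be piecewise convex and fix $\mu$. For $0<j<r$ choose a quantile $x_j$ with
\[
\mu(u>x_j)\le p_j\le\mu(u\ge x_j).
\]
Let $\Hc$ consist of the indicators of the sets $\{u>x_j\}$ and $\{u\ge x_j\}$. If $\nu$ agrees with $\mu$ on $\Hc$, then $\nu(u\ge x)\ge p_j$ for $x\le x_j$, and $\nu(u\ge x)\le p_j$ for $x>x_j$.

Let $O$ be a finite-dimensional, relatively open, convex set of such laws, and fix $x$. On $O$, the affine function $\nu\mapsto\nu(u\ge x)$ is constant, or its range is an open interval. In the second case the range lies on one side of each $p_j$, hence inside one interval $(p_{j-1},p_j)$. In both cases $\nu\mapsto w(\nu(u\ge x))$ is convex on $O$. Integrating in $x$ shows that $\Phi_{u,w}$ is convex on $O$. Proposition \ref{combine} now gives existence.

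Suppose next that $w$ is not piecewise convex. By Proposition \ref{fail}, it suffices to construct a cube. An increasing affine change of $u$ makes its range $[0,1]$. The map $y\mapsto\min u^{-1}(\{y\})$ is a Borel right inverse of $u$. Taking images under it turns a cube for $\Phi_{\mathrm{id},w}$ into a cube for $\Phi_{u,w}$. So we may assume that $I=[0,1]$ and $u=\mathrm{id}$, and we write $\Phi=\Phi_{\mathrm{id},w}$.

\smallskip\noindent\emph{Step 1: infinitely many points of strict concavity.}
Infinitely many points of $(0,1)$ have no neighbourhood on which $w$ is convex. Otherwise $w$ would be locally convex, hence convex, on each of finitely many complementary intervals. So there are pairwise disjoint intervals $(y_n,y_n')\subset(0,1)$, $n\ge1$, on none of which $w$ is convex.

Fix $n$. Choose $p<p'<p''$ in $(y_n,y_n')$ such that $w(p')$ lies strictly above the chord of $w$ over $[p,p'']$. By right-continuity, for small $\eta_n>0$ with $p''+\eta_n<y_n'$, the same is true of the continuous function
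\[
w_n(q)=\int_0^1w(q+\eta_ny)\,dy,\qquad p\le q\le p''.
\]
For $\lambda$ near the slope of its chord, all maximizers of $w_n(q)-\lambda q$ on $[p,p'']$ are interior. The maximal value is a convex function of $\lambda$, and every maximizer $q$ gives the subgradient $-q$. At a nearby point of differentiability $\lambda_n$, the maximizer $q_n$ is therefore unique. Hence $y_n<q_n<q_n+\eta_n<y_n'$, and for some $\eps_n>0$,
\begin{equation}\label{strict}
w_n(q_n+s)<w_n(q_n)+\lambda_ns,\qquad 0<|s|\le\eps_n.
\end{equation}

\smallskip\noindent\emph{Step 2: the centre.}
Put $a_n=1-y_n'$, $b_n=1-y_n$ and $l_n=b_n-a_n$. Start from Lebesgue measure on $[0,1]$. For each $n$, replace its restriction to $(a_n,b_n)$ by the measure
\[
(y_n'-q_n-\eta_n)\,\delta_{a_n}+\frac{\eta_n}{l_n}1_{(a_n,b_n)}(x)\,dx+(q_n-y_n)\,\delta_{b_n},
\]
which has the same mass. The resulting law $\mu$ has atoms at all $a_n$ and $b_n$, and
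\[
\mu([x,1])=q_n+\eta_n\frac{b_n-x}{l_n},\qquad a_n<x<b_n.
\]
Let $d_n=\delta_{b_n}-\delta_{a_n}$, so that $d_n([x,1])=1_{(a_n,b_n]}(x)$. Suppose that $(s_n)$ is summable, $|s_n|\le\eps_n$, and $\mu+\sum_ns_nd_n$ is a probability measure. Since the intervals are disjoint,
\begin{equation}\label{sum}
\Phi\Big(\mu+\sum_ns_nd_n\Big)-\Phi(\mu)=\sum_nl_n\big(w_n(q_n+s_n)-w_n(q_n)\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the directions.}
We pair the intervals so as to cancel the linear terms in \eqref{strict}. Choose $(\beta_{2n-1},\beta_{2n})\ne(0,0)$ with
\[
l_{2n-1}\lambda_{2n-1}\beta_{2n-1}+l_{2n}\lambda_{2n}\beta_{2n}=0,
\]
and put $\sigma_n=\beta_{2n-1}d_{2n-1}+\beta_{2n}d_{2n}$. Scale each pair so that $|\beta_j|\le\eps_j$ and $|\sigma_n|\le2^{-n}\mu$. Then (i) holds. Apply \eqref{sum} to $\mu_t$. By \eqref{strict}, the terms of index $2n-1$ and $2n$ have a negative sum if $t_n\ne0$, and they vanish if $t_n=0$. This is (ii). Finally, (iii) follows from \eqref{sum} and the continuity of the functions $w_n$.
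\end{proof}

\begin{remark}
Let $0<\lambda<1$. Theorem \ref{rdu} gives optimal strategies for quantiles, where $w=1_{[\lambda,1]}$. It also gives them for the mean of the worst or of the best fraction $\lambda$ of outcomes, where $w(p)=(p-1+\lambda)^+/\lambda$ or $w(p)=\min(p/\lambda,1)$. By Proposition \ref{combine}, finitely many such criteria may be added or used as lower constraints.

For $w(p)=p^\beta$ with $\beta>0$, existence holds in all models exactly when $\beta\ge1$. It fails in some model whenever $w$ is strictly concave on an interval. This includes the inverse S-shaped weights of Tversky and Kahneman \cite{TK}.
\end{remark}

\begin{remark}
Discrete time is essential in Theorem \ref{exist}. Consider the continuous time version of \eqref{payoff} on the augmented filtration of a Brownian motion $W$. Take $X=0$, $\U=\{1\}$, $\Psi=0$ and $g(x)=\theta e^{\theta\Delta}\min(x^+,1)$. The payoff is then $e^{-\theta\tau_0}\in[0,1]$. Its variance tends to $1/4$ along the times equal to $1/n$ on $\{W_{1/n}>0\}$ and to $\infty$ elsewhere. The value $1/4$ would require $\P(\tau_0=0)=1/2$, which is impossible because $\Fc_0$ is trivial. Yet the variance has no peak, by Proposition \ref{combine}.
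\end{remark}

\section*{Conclusion}

In discrete time, an upper semicontinuous law-invariant criterion can fail to have an optimal strategy only if the criterion has a peak and the information has a Lebesgue piece. For real-valued criteria on a compact payoff interval that are also continuous along mixtures, every peak does produce a counterexample, whatever the delay and the discount rate. For averaged risk-sensitive and rank-dependent criteria, the dividing line is a finiteness condition on the risk indices or on the weighting function. Our existence proof is not constructive, and we leave open how to compute the optimal strategies when the criterion is not time consistent.

\begin{thebibliography}{99}

\bibitem{BG} N. B\"auerle and A. Glauner, \emph{Minimizing spectral risk measures applied to Markov decision processes}, Math. Methods Oper. Res. 94 (2021).

\bibitem{BGJ} N. B\"auerle, T. G\"oll and A. Ja\'skiewicz, \emph{Yet another distributional Bellman equation}, arXiv:2505.21098.

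\bibitem{BC} J. R. Baxter and R. V. Chacon, \emph{Compactness of stopping times}, Z. Wahrsch. Verw. Gebiete 40 (1977).

\bibitem{BK} D. Belomestny and V. Kr\"atschmer, \emph{Optimal stopping under probability distortions and law invariant coherent risk measures}, arXiv:1506.04439.

\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and Quasi-Variational Inequalities}, Gauthier-Villars, 1984.

\bibitem{BHS} P. Bergault, Y. Hafsi and L. S\'anchez-Betancourt, \emph{Trading in CEXs and DEXs with priority fees and stochastic delays}, arXiv:2602.10798.

\bibitem{BP} B. Bruder and H. Pham, \emph{Impulse control problem on finite horizon with execution delay}, Stochastic Process. Appl. 119 (2009).

\bibitem{CR} L. Carassus and M. R\'asonyi, \emph{On optimal investment for a behavioural investor in multiperiod incomplete market models}, Math. Finance 25 (2015).

\bibitem{CS} \'A. Cartea and L. S\'anchez-Betancourt, \emph{Optimal execution with stochastic delay}, Finance Stoch. 27 (2023).

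\bibitem{DKW} E. Delage, D. Kuhn and W. Wiesemann, \emph{``Dice''-sion-making under uncertainty: when can a random decision reduce risk?}, Management Sci. 65 (2019).

\bibitem{DU} J. Diestel and J. J. Uhl, \emph{Vector Measures}, American Mathematical Society, 1977.

\bibitem{DH} B. Djehiche and S. Hamad\`ene, \emph{Discrete time stochastic impulse control with delay}, arXiv:2501.10444.

\bibitem{DHH} B. Djehiche, S. Hamad\`ene and I. Hdhiri, \emph{Stochastic impulse control of non-Markovian processes}, Appl. Math. Optim. 61 (2010).

\bibitem{DHHZ} B. Djehiche, S. Hamad\`ene, I. Hdhiri and H. Zaatra, \emph{Infinite horizon stochastic impulse control with delay and random coefficients}, Math. Oper. Res. 47 (2022).

\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz, \emph{Elimination of randomization in certain statistical decision procedures and zero-sum two-person games}, Ann. Math. Statist. 22 (1951).

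\bibitem{Fe} E. A. Feinberg, \emph{Controlled Markov processes with arbitrary numerical criteria}, Theory Probab. Appl. 27 (1982).

\bibitem{FP} E. A. Feinberg and A. B. Piunovskiy, \emph{Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria}, SIAM J. Control Optim. 57 (2019).

\bibitem{Ha} P. R. Halmos, \emph{Measure Theory}, Van Nostrand, 1950.

\bibitem{HH} S. Hamad\`ene and I. Hdhiri, \emph{Optimal stochastic impulse control problem with delay with actions decided at the execution time}, arXiv:2601.15803.

\bibitem{KeS} H. J. Keisler and Y. Sun, \emph{Why saturated probability spaces are necessary}, Adv. Math. 221 (2009).

\bibitem{KR} J. F. C. Kingman and A. P. Robertson, \emph{On a theorem of Lyapunov}, J. London Math. Soc. 43 (1968).

\bibitem{KS} M. Kupper and W. Schachermayer, \emph{Representation results for law invariant time consistent functions}, Math. Financ. Econ. 2 (2009).

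\bibitem{Li} J. Lindenstrauss, \emph{A short proof of Liapounoff's convexity theorem}, J. Math. Mech. 15 (1966).

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, \emph{Monotone additive statistics}, Econometrica 92 (2024).

\bibitem{Per} M. Perninge, \emph{Infinite horizon impulse control of stochastic functional differential equations}, arXiv:2003.08833.

\bibitem{Po} K. Podczeck, \emph{On purification of measure-valued maps}, Econom. Theory 38 (2009).

\bibitem{Qu} J. Quiggin, \emph{A theory of anticipated utility}, J. Econom. Behav. Organ. 3 (1982).

\bibitem{Ru} W. Rudin, \emph{Functional Analysis}, second edition, McGraw-Hill, 1991.

\bibitem{Sa} N. Sagara, \emph{Relaxation and purification for nonconvex variational problems in dual Banach spaces: the minimization principle in saturated measure spaces}, arXiv:1604.02514.

\bibitem{TK} A. Tversky and D. Kahneman, \emph{Advances in prospect theory: cumulative representation of uncertainty}, J. Risk Uncertain. 5 (1992).

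\bibitem{Ya} M. E. Yaari, \emph{The dual theory of choice under risk}, Econometrica 55 (1987).

\end{thebibliography}

\end{document}
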